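# Privacy-aware Distributed Hypothesis Testing with Zero Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer describes a finite-alphabet memoryless source to a detector, which tests between two hypotheses and should learn nothing new about a latent private sequence. Sreekumar, Cohen and Gündüz gave error exponents that are achievable with a total leakage tending to zero. We ask what remains when the leakage must equal zero, and show that superexponentially small leakage leads to the same answer. The two observations are assumed to have full-support marginals under the alternate hypothesis.

We construct a one-bit encoder with zero leakage under both hypotheses. Its exponent is a single-letter expression in which a Rényi divergence is minimized over *signed* measures. This exponent is optimal, at every rate and every type I error constraint, whenever no zero-leakage mechanism acting on one sample is informative about the detector's side information. In particular, this solves the problem without side information.

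For testing against conditional independence, with privacy under the null hypothesis and vanishing type I error, we determine the rate-exponent region under a rank condition and a cone condition. The first implies the second for binary side information. Examples show that in both settings, zero leakage can reduce the exponent by an arbitrarily large factor.

## I. Introduction

A party that shares data for a statistical test usually reveals more than the outcome of the test. The strongest protection it can ask for is statistical independence: whatever message is sent, the recipient's beliefs about the sensitive part of the data do not change. Coding theorems typically provide an approximate version of this guarantee, with an error that vanishes as the number of samples grows. It is natural to ask whether this error can be removed.

In this paper, we study this question for the model of distributed hypothesis testing (DHT) of Sreekumar, Cohen and Gündüz [1]. An *observer* with data $U^n$ sends a message $M$ to a *detector* with side information $V^n$, and a correlated sequence $S^n$ is to be kept private from the detector. The privacy constraint of [1] is deliberately unnormalized. At full equivocation, it requires the total leakage $I(M;S^n|V^n)$ to tend to zero. At zero rate, [1] meets this requirement with exponentially small leakage and an arbitrarily small loss in the error exponent. We show that this guarantee cannot in general be made exact, or even superexponential, and we determine the resulting loss for two classes of sources.

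### A. Background

DHT under a rate constraint originates with Ahlswede and Csiszár [2]. The zero-rate exponent is due to Han [3] and to Shalaby and Papamarcou [4]. Testing against conditional independence (TACI) was solved by Rahman and Wagner [5]. Both results were extended to include privacy in [1], and Faour et al. [6] determined the effect of the type I error constraint in a related model with an eavesdropper. Tests based on memoryless privacy mechanisms are studied in [7], [8].

Exact independence has mostly been studied for a single use of a mechanism. Calmon, Makhdoumi and Médard [9] and Rassouli and Gündüz [10] gave linear-algebraic conditions for it to be compatible with positive utility. Joint processing of samples under a per-sample independence constraint is considered in [11]. Kurri et al. [12] obtain an affine feasibility criterion in a testing problem in which the distribution itself is hidden. To our knowledge, the optimal error exponent of block encoders with exactly zero leakage has not been determined before.

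### Main Contributions

1. Theorem 5 gives a single-letter exponent that is achievable with one bit and zero leakage under both hypotheses.
2. Theorem 6 is a matching strong converse at all rates under condition (4) below. The condition holds, for example, when there is no side information.
3. Proposition 8 decides, without this condition, when a positive exponent is possible at a positive rate.
4. Proposition 9 gives the region for TACI with privacy under the null hypothesis and vanishing type I error, under a rank condition and a cone condition.
5. Two examples show that the loss relative to [1] is unbounded. The first also shows that signed measures are needed in Theorem 6, and that memoryless mechanisms can be suboptimal by an arbitrarily large factor.

Section II contains the problem formulation and supporting results. The results above are presented in Sections III to V, and Section VI concludes the paper. The longer proofs are in the appendices.

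## II. Preliminaries

### A. Notations

All alphabets are finite, logarithms are natural, and $d:=|\mathcal U|$. The set of distributions on $\mathcal U$ is $\mathcal P(\mathcal U)$. For $z\in\mathbb C^{\mathcal U}$, the vector of moduli is $|z|$, and

$$
\ell(z):=\sum_u z(u),\qquad \|z\|_1:=\sum_u|z(u)|.
$$

For a function $f$ on $\mathcal U^n$, we write

$$
\langle z_1\otimes\cdots\otimes z_n,f\rangle:=\sum_{u^n}f(u^n)\prod_{i=1}^n z_i(u_i).
$$

For $r>1$, a distribution $q$, and a nonnegative vector $x$ that need not be normalized, let

$$
D_r(x\|q):=\frac1{r-1}\log\sum_u x(u)^r q(u)^{1-r}.
$$

This is infinite if $x(u)>0=q(u)$ for some $u$. Inequalities between vectors are componentwise.

### B. Problem formulation

The triples $(S_i,U_i,V_i)$ are i.i.d. with law $P_{SUV}$ under the null hypothesis $H_0$, and $Q_{SUV}$ under the alternate hypothesis $H_1$. **Throughout, $Q_U$ and $Q_V$ have full support.**

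On observing $u^n$, the observer sends $m\in\mathcal M_n$ with probability $f_m(u^n)$. The detector outputs a possibly random decision $\hat H$ based on $(M,V^n)$. The type I and type II error probabilities are $\alpha_n:=P(\hat H=1)$ and $\beta_n:=Q(\hat H=0)$. The leakage is

$$
L_n:=\max\{I_P(M;S^n|V^n),\ I_Q(M;S^n|V^n)\}.
$$

**Definition 1.** For $\epsilon\in(0,1)$, the zero-leakage region $\mathcal R_z(\epsilon)$ is the closure of the set of pairs $(R,\kappa)$ for which some sequence of schemes has $L_n=0$ for all $n$ and

$$
\limsup_n\frac{\log|\mathcal M_n|}{n}\le R,\qquad \limsup_n\alpha_n\le\epsilon,\qquad \liminf_n\frac{-\log\beta_n}{n}\ge\kappa .
$$

We set $\mathcal R_z:=\bigcap_{\epsilon}\mathcal R_z(\epsilon)$.

Privacy under $H_0$ alone is the special case $Q_{S|UV}=Q_{S|V}$.

Our results are expressed through the following sets of signed measures on $\mathcal U$. Only pairs $(s,v)$ of positive probability are used.

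$$
\begin{aligned}
\mathsf A_0&:=\operatorname{span}\{P_{U|s,v}\},&\qquad \mathsf D_0&:=\operatorname{span}\{P_{U|s,v}-P_{U|s',v}\},\\
\mathcal A_0&:=\{z\in\mathsf A_0:\ell(z)=1\},& \mathcal P_0&:=\mathcal A_0\cap\mathcal P(\mathcal U).
\end{aligned}
$$

The sets $\mathsf A_1,\mathsf D_1,\mathcal A_1,\mathcal P_1$ are defined likewise from $Q$. Thus $\mathcal A_j$ is the affine hull of the posteriors of $U$ under $H_j$. Note that $P_U\in\mathcal P_0$ and $Q_U\in\mathcal P_1$.

### C. Relation to Previous Work

Suppose that $V$ is constant. Zero leakage requires the conditional probability of each message to be the same for all $s^n$. If the conditional error probabilities only had to be *small* for all $s^n$, we would be testing between arbitrarily varying sources. There the exponent is the least Kullback–Leibler divergence between two convex hulls [13], [14]. Equality constraints also extend to affine combinations with negative weights, and we will see that this changes the answer.

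A test with constant size over a composite null is called *similar* in statistics. Linnik [15] used Cartan's theorems to study such tests in exponential families. Our construction also relies on a theorem of Cartan. The main difficulty is to obtain a correction that keeps the encoder's probabilities in $[0,1]$, even where they are exponentially small, without losing any exponent.

### D. Supporting Results

The first lemma is the multi-letter form of the null-space condition in [9], [10].

**Lemma 2.** *An encoder has zero leakage under $H_j$ if and only if*

$$
\langle z_1\otimes\cdots\otimes z_n,f_m\rangle=0
$$

*for every $m$, whenever all the $z_i$ lie in $\mathsf A_j$ and at least one lies in $\mathsf D_j$.*

*Proof.* Under $H_0$, we have $P(m|s^n,v^n)=\langle\bigotimes_iP_{U|s_i,v_i},f_m\rangle$. Given $v^n$, the support of $S^n$ is a product set. Hence the leakage is zero if and only if this expression is unaffected by changing any one $s_i$. The claim follows by multilinearity. The same argument applies to $H_1$. ∎

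**Lemma 3.** *There is a constant $C$, depending only on $P$ and $Q$, with the following property. For every encoder with leakage $L_n$, there is a zero-leakage encoder $\{f'_m\}$ on the same message set such that*

$$
\sum_m|f'_m(u^n)-f_m(u^n)|\le C^n\sqrt{L_n}\qquad\text{for all }u^n.
$$

The proof is in Appendix A. The replacement changes both error probabilities by at most $C^n\sqrt{L_n}$. Therefore, Definition 1 gives the same region if $L_n=0$ is relaxed to $\frac1n\log L_n\to-\infty$. Each converse below is thus also a lower bound on leakage: outside the stated region, the leakage cannot decay faster than exponentially.

The last lemma is a standard consequence of Cartan's extension theorem. Results of this kind appear in [17], [18], and a proof is included in Appendix B.

**Lemma 4.** *Let $\omega$ be plurisubharmonic on $\mathbb C^d$, finite and continuous off the origin, with $\omega(cz)=\omega(z)+\log|c|$. Let $\mathsf A$ be a complex subspace and let $\eta>0$. Suppose that $R_n$, $n\ge n_0$, are homogeneous polynomials of degree $n$ with $|R_n|\le Ce^{n(\omega-\eta)}$ on $\mathsf A$. Then there are a constant $C'$ and homogeneous polynomials $G_n$ of degree $n$ such that*

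$$
G_n=R_n\ \text{ on }\mathsf A,\qquad |G_n|\le C'e^{n(\omega-\eta/2)}\ \text{ on }\mathbb C^d .
$$

## III. Main Results

If $\mathcal A_0\cap\mathcal A_1\ne\emptyset$, set $\Gamma:=0$. Otherwise, set

$$
\Gamma:=\inf_{z\in\mathcal A_0}\ \inf_{q\in\mathcal P_1}\ \inf_{r>1}\ D_r\big(|z|\,\big\|\,q\big). \tag{1}
$$

Here $z$ may have negative entries, whereas $q$ is a distribution. Define

$$
\kappa^*:=D(P_V\|Q_V)+\Gamma. \tag{2}
$$

With $\bar z:=|z|/\|z\|_1$, we have for $z\in\mathcal A_0$

$$
D_r\big(|z|\,\big\|\,q\big)=\frac r{r-1}\log\|z\|_1+D_r(\bar z\|q)\ \ge\ \log\|z\|_1+D(\bar z\|q). \tag{3}
$$

The right-hand side can tend to zero only if $z-q\to0$. Since $\mathcal P_1$ is compact, $\Gamma>0$ whenever the two affine hulls are disjoint.

**Theorem 5.** *Every exponent $\kappa<\kappa^*$ is achievable with $|\mathcal M_n|=2$ and $\alpha_n\to0$, by encoders whose output is exactly independent of $(S^n,V^n)$ under both hypotheses.*

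The proof is given in Appendix C. We represent a permutation-invariant encoder by a homogeneous polynomial, so that independence prescribes its restrictions to $\mathsf A_0$ and $\mathsf A_1$. We first build an encoder that nearly has these restrictions. Lemma 4 then supplies a correction that is exponentially smaller than this encoder at every input sequence.

The exponent is optimal when

$$
P_{U|V=v}-P_U\in\mathsf D_0\quad\text{and}\quad Q_{U|V=v}-Q_U\in\mathsf D_1 \tag{4}
$$

for all $v$ of positive probability under the respective hypothesis. By Lemma 2, this says that under each hypothesis, every one-sample mechanism that leaks nothing under that hypothesis has an output independent of $V$. Condition (4) holds if $V$ is constant. It also holds if, under each hypothesis, one of the following is true:

- $U$ is independent of $V$;
- $V-S-U$ is a Markov chain and $(S,V)$ has full support.

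**Theorem 6.** *Assume (4). For all $R\ge0$ and $\epsilon\in(0,1)$, we have $(R,\kappa)\in\mathcal R_z(\epsilon)$ if and only if $\kappa\le\kappa^*$.*

*Proof.* Achievability follows from Theorem 5.

*Converse:* Consider a zero-leakage scheme. For $v^n$ with $P_V^n(v^n)>0$, let $\phi_{v^n}(u^n)\in[0,1]$ be the probability of deciding $\hat H=0$ on the inputs $(u^n,v^n)$. This function is a linear combination of the $f_m$.

By (4), any two elements of $\mathcal A_j$ differ by an element of $\mathsf D_j$. Applying Lemma 2 one coordinate at a time gives, for all $z\in\mathcal A_0$ and $q\in\mathcal A_1$,

$$
a(v^n):=P(\hat H=0|v^n)=\langle z^{\otimes n},\phi_{v^n}\rangle,\qquad
b(v^n):=Q(\hat H=0|v^n)=\langle q^{\otimes n},\phi_{v^n}\rangle .
$$

Take $q\in\mathcal P_1$ and $r>1$ with $D_r(|z|\,\|\,q)<\infty$, and put $r'=r/(r-1)$. Hölder's inequality and $\phi_{v^n}^{r'}\le\phi_{v^n}$ yield

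$$
a(v^n)^{r'}\le\langle |z|^{\otimes n},\phi_{v^n}\rangle^{r'}\le b(v^n)\,e^{nD_r(|z|\,\|\,q)} .
$$

For $\gamma>0$, the sequences with $Q_V^n(v^n)\ge P_V^n(v^n)e^{-n(D(P_V\|Q_V)+\gamma)}$ have $P_V^n$-probability $1-o(1)$. Summing over them and using Jensen's inequality, we obtain

$$
\beta_n\ge(1-\epsilon-o(1))^{r'}\,e^{-n\left(D(P_V\|Q_V)+\gamma+D_r(|z|\,\|\,q)\right)} .
$$

This proves the converse when the hulls are disjoint.

If the hulls meet, choosing $z=q$ in their intersection shows that $a=b$. The same summation then gives $\beta_n\ge(1-\epsilon-o(1))e^{-n(D(P_V\|Q_V)+\gamma)}$. ∎

**Remark 7.** For constant $V$, the exponent at full equivocation in [1, Sec. IV-B] is $D(P_U\|Q_U)$, whatever the private variable. This is the value obtained in (1) from the single choice $z=P_U$, $q=Q_U$, $r\downarrow1$. For nonnegative $z$, the limit $r\downarrow1$ is always best. For $z$ with a negative entry, (3) shows that this limit is infinite, which is why other orders appear.

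Without (4), we can still decide whether the exponent is positive.

**Proposition 8.** *Let $R>0$ and $\epsilon\in(0,1)$. There is a $\kappa>0$ with $(R,\kappa)\in\mathcal R_z(\epsilon)$ if and only if $P_V\ne Q_V$ or*

$$
P_{U|V=v}-Q_{U|V=v}\notin\mathsf D_0+\mathsf D_1\quad\text{for some }v. \tag{5}
$$

*Proof.* If $P_V\neq Q_V$, no message is needed, so assume $P_V=Q_V$.

If (5) holds, choose a function $h$ on $\mathcal U$ that annihilates $\mathsf D_0+\mathsf D_1$ but not the difference in (5). After scaling and adding a constant, $h$ takes values in $(0,1)$. The observer sends independent bits $W_i\sim\mathrm{Ber}(h(U_i))$ for a small fixed fraction of the samples. The leakage is zero by Lemma 2. Since $P_{WV}\ne Q_{WV}$, Stein's lemma gives a positive exponent.

If (5) fails, then for each $v$ there is a vector

$$
z_v\in(P_{U|V=v}+\mathsf D_0)\cap(Q_{U|V=v}+\mathsf D_1).
$$

By Lemma 2, every zero-leakage encoder satisfies $P(m|v^n)=\langle\bigotimes_iz_{v_i},f_m\rangle=Q(m|v^n)$. Hence $\alpha_n+\beta_n=1$. ∎

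## IV. Optimality Results for TACI

Let $V=(Y,Z)$ and $Q_{UYZ}=P_{UZ}P_{Y|Z}$. As in [1, Sec. IV-A], privacy is required only under $H_0$, so we take $Q_{S|UV}=Q_{S|V}$. At full equivocation and vanishing type I error, the region of [1] consists of the pairs satisfying

$$
R\ge I_P(W;U|Z),\qquad\kappa\le I_P(W;Y|Z),\qquad I_P(W;S|Y,Z)=0 \tag{6}
$$

for some channel $P_{W|U}$.

Let $\mathsf K$ be the space of functions on $\mathcal U$ that annihilate $\mathsf D_0$, and let $\mathsf K_+$ be the cone of its nonnegative elements. We impose two conditions:

- *Rank condition:* $\mathsf A_0=\mathbb R^{\mathcal U}$.
- *Cone condition:* $\mathsf K_+$ is generated by linearly independent functions.

The space $\mathsf A_0$ is spanned by $\mathsf D_0$ and the vectors $P_{U|V=v}$. The rank condition therefore gives $\dim\mathsf K\le|\mathcal V|$. For binary $V$, it implies the cone condition, since $\mathsf K_+$ is then a pointed polyhedral cone of dimension at most two.

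The constant function $1$ is interior to $\mathsf K_+$ in $\mathsf K$. Under the cone condition, the generators $\{h_w\}$ are thus a basis of $\mathsf K$, and can be scaled so that $\sum_wh_w=1$. They define a mechanism $P_{W^*|U}(w|u):=h_w(u)$.

**Proposition 9.** *Under the rank and cone conditions, an encoder has zero leakage if and only if it can be implemented by applying $P_{W^*|U}$ to each sample and then encoding the outputs. Consequently, $(R,\kappa)\in\mathcal R_z$ if and only if*

$$
R\ge I_P(T;W^*|Z),\qquad \kappa\le I_P(T;Y|Z) \tag{7}
$$

*for some $T$ with $T-W^*-(Y,Z)$.*

*Proof.* By Lemma 2 and the rank condition, the leakage is zero if and only if every $f_m$ belongs to $\mathsf K^{\otimes n}$. Encoders of the stated form have this property.

Conversely, $\mathsf K_+$ is defined within $\mathsf K$ by the inequalities $h(u)\ge0$, so each of its facets is cut out by one of them. Hence, for each $w$, there is a symbol $u_w$ at which all generators other than $h_w$ vanish. Then $h_w(u_w)=1$, and every $f_m\in\mathsf K^{\otimes n}$ satisfies

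$$
f_m(u^n)=\sum_{w^n}f_m(u_{w_1},\ldots,u_{w_n})\prod_{i=1}^nh_{w_i}(u_i).
$$

The coefficients are nonnegative and sum to one over $m$, so they define an encoder of $W^{*n}$.

What remains is TACI for $(W^*,Y,Z)$ with no privacy constraint. Its region is (7) by [5]. The converse in [1, Sec. IV-A] covers stochastic encoders. ∎

A feature distinguishing [1] from [8] is that compression and privacy are handled jointly, with no separate mechanism. For the sources of Proposition 9, zero leakage forces the two tasks to separate.

## V. Examples with an Unbounded Loss

**Example 1.** Let $V$ be constant, $\mathcal U=\{0,1,2\}$ and $b\in(0,1)$. Under $H_0$, let $S$ be a uniform bit, with

$$
P_{U|S=0}=(0,\,1-b,\,b),\qquad P_{U|S=1}=\Big(\frac{2-2b}{2-b},\,0,\,\frac b{2-b}\Big).
$$

Under $H_1$, let $S$ be independent of $U$, with $Q_U=(\frac{1-t}2,\frac{1-t}2,t)$. Writing $h=(b/2,0,1)$, we have

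$$
\mathcal A_0=\{z:\ell(z)=1,\ \langle z,h\rangle=b\},\qquad\mathcal A_1=\{Q_U\}.
$$

These sets are disjoint for small $t>0$. As $t\downarrow0$, the following limits hold.

| Quantity | Limit |
|---|---|
| Optimal exponent with vanishing leakage [1] | $\infty$ |
| Expression (1) restricted to nonnegative $z$ | $\infty$ |
| Optimal exponent with zero leakage | $\log4$ |
| Best exponent of a memoryless zero-leakage mechanism | less than $b\log4$ |

*Proof.* Every $p\in\mathcal P_0$ has $p(2)\ge b/2$. Hence $D(p\|Q_U)\ge\frac b2\log\frac1t-\log3$, which gives the first two rows.

For the third row, take $z^*=(2,-1,0)\in\mathcal A_0$ and let $r\to\infty$. This gives $\Gamma\le\log\frac4{1-t}$. By (3), any family of choices $(z,r)$ whose values remain bounded as $t\downarrow0$ has $z$ bounded and $z(2)\to0$. Therefore $z\to z^*$. Once $z(0)\ge1$, keeping only the term $u=0$ gives

$$
D_r\big(|z|\,\big\|\,Q_U\big)\ge\log\frac{z(0)}{Q_U(0)}\longrightarrow\log4 .
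$$

So $\Gamma\to\log4$, and Theorem 6 applies.

For the last row, the likelihood functions of a one-sample zero-leakage mechanism are nonnegative elements of $\operatorname{span}\{h,1-h\}$. Since $h$ takes the values $0$ and $1$, their coefficients are nonnegative. The mechanism is therefore a degraded version of $W\sim\mathrm{Ber}(h(U))$. The exponent of $W$ tends to $D(\mathrm{Ber}(b)\|\mathrm{Ber}(b/4))<b\log4$. ∎

Thus zero leakage loses an unbounded factor relative to [1]. For small $b$, the optimal block encoder also gains an arbitrarily large factor over every memoryless zero-leakage mechanism.

**Example 2.** Consider TACI with $Z$ constant and $Y$ a uniform bit. A sensor is faulty with probability $a\in(0,1)$, and its fault flag $F$ is private. Under $H_0$,

$$
S=F,\qquad U=(F,X),\qquad X=Y\oplus(F\cdot N),
$$

where $Y$, $F\sim\mathrm{Ber}(a)$ and $N\sim\mathrm{Ber}(p)$ are independent and $0<p<1/2$.

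The four posteriors of $U$ are linearly independent, so Proposition 9 applies. A function $h$ belongs to $\mathsf K$ if and only if

$$
h(0,y)=(1-p)\,h(1,y)+p\,h(1,1-y),\qquad y=0,1 .
$$

Thus $W^*$ equals $X$ when $F=1$, and equals $X$ flipped with probability $p$ when $F=0$.

Let $h_2$ be the binary entropy function. Taking $W=W^*$ in (6), the region of [1] contains the pair

$$
R_0=\log2-(1-a)h_2(p),\qquad \kappa_0=\log2-h_2(p).
$$

By (7) and Mrs. Gerber's lemma [19], the optimal zero-leakage exponent for $R\le\log2$ is

$$
\kappa(R)=\log2-h_2\big(p*h_2^{-1}(\log2-R)\big),
$$

where $*$ denotes binary convolution. This function is concave and strictly increasing, with slope $(1-2p)^2$ at the origin.

Choose $a$ so small that $R_0\le2\kappa_0$. Then $\kappa(R_0)\le2(1-2p)^2\kappa_0$, and reaching $\kappa_0$ with zero leakage requires rate $\log2$. As $p\uparrow1/2$, both $\kappa_0/\kappa(R_0)$ and $(\log2)/R_0$ tend to infinity.

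## VI. Conclusions

The vanishing leakage in the optimality results of [1] cannot in general be replaced by zero or superexponentially small leakage. Under condition (4), the exponent that remains is (2), and one bit suffices to attain it. For TACI under the rank and cone conditions, the observer must apply a fixed memoryless mechanism before compressing. The zero-leakage region for general side information remains open, as does the TACI region when either condition fails.

## Appendix A: Proof of Lemma 3

Two chains of subspaces of a finite-dimensional space have a common adapted basis. Choose a basis of $\mathbb R^{\mathcal U}$ such that each of $\mathsf D_0\subset\mathsf A_0$ and $\mathsf D_1\subset\mathsf A_1$ is spanned by a subset of it.

Let $\mathcal N$ consist of the $n$-fold tensor products of basis vectors that, for some $j$, have all factors in $\mathsf A_j$ and at least one in $\mathsf D_j$. By Lemma 2, zero leakage is equivalent to $\langle\nu,f_m\rangle=0$ for all $\nu\in\mathcal N$ and all $m$.

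Let $p_*$ be the smallest positive entry of $P_{SV}$ and $Q_{SV}$. Under either hypothesis, Pinsker's inequality shows that the laws of $M$ given $(s^n,v^n)$ and given $(s'^n,v^n)$ are at $\ell^1$-distance at most $2\sqrt{2L_n/p_*^n}$. Each $\nu\in\mathcal N$ is a linear combination of the corresponding differences of posteriors of $U^n$, with coefficients of total modulus at most $C_1^n$. Consequently,

$$
\sum_m|\langle\nu,f_m\rangle|\le C_2^n\sqrt{L_n}.
$$

Let $\nu^*$ be the element of the dual tensor basis corresponding to $\nu$, and set

$$
e_m:=\sum_{\nu\in\mathcal N}\langle\nu,f_m\rangle\,\nu^*,\qquad\delta:=\sum_m\|e_m\|_\infty .
$$

Since $|\mathcal N|\le d^n$ and $\|\nu^*\|_\infty\le C_3^n$, we have $\delta\le C_4^n\sqrt{L_n}$. Every $\nu\in\mathcal N$ annihilates constants, so $\sum_me_m=0$. It follows that

$$
f'_m:=\frac{f_m-e_m+\|e_m\|_\infty}{1+\delta}
$$

is a zero-leakage encoder with $\sum_m|f'_m-f_m|\le2\delta$. ∎

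## Appendix B: Proof of Lemma 4

We use Cartan's extension theorem [16, Sec. 7.4]: every holomorphic function on a closed complex submanifold of a pseudoconvex domain in $\mathbb C^d$ extends holomorphically to the whole domain.

The domain $\Omega:=\{\omega<\eta\}$ is pseudoconvex, and is invariant under multiplication by scalars of modulus at most one. The series $\sum_nR_n$ converges locally uniformly on $\Omega\cap\mathsf A$. Let $G$ be a holomorphic extension of its sum to $\Omega$. The homogeneous part of degree $n$ of $G$ is

$$
G_n(z)=\frac1{2\pi}\int_0^{2\pi}G(e^{it}z)\,e^{-int}\,dt .
$$

It agrees with $R_n$ on $\mathsf A$. On the compact set $\{\omega\le\eta/2\}$, it is bounded by the maximum $C'$ of $|G|$ on that set. Homogeneity gives the claimed bound everywhere. ∎

## Appendix C: Proof of Theorem 5

If $\Gamma=0$, the detector applies Stein's lemma to $V^n$. So assume that $\mathcal A_0\cap\mathcal A_1=\emptyset$, and fix $E\in(0,\Gamma)$ and $\theta\in(0,1)$. For all large $n$, we construct an encoder that achieves the exponent $D(P_V\|Q_V)+(1-\theta)E$. For the remaining $n$, a constant message is sent. All constants below are independent of $n$.

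A permutation-invariant function $f$ on $\mathcal U^n$ corresponds to the homogeneous polynomial $F(z)=\langle z^{\otimes n},f\rangle$. For a type $\sigma$, the coefficient of $z^{n\sigma}$ is the value of $f$ on the type class of $\sigma$, multiplied by the size of that class. We write $\mathsf A_j^{\mathbb C}$ for the complex span of $\mathsf A_j$.

**Target profile.** For $\delta\in(0,1)$, define the compact convex set

$$
\mathcal Q_\delta:=\{x\in\mathcal P(\mathcal U):x\ge(1-\delta)q\ \text{ for some }q\in\mathcal P_1\}.
$$

It is a neighborhood of $\mathcal P_1$ in $\mathcal P(\mathcal U)$. Let $q_*:=\min_uQ_U(u)$. Every $x\in\mathcal Q_\delta$ satisfies

$$
x\le(1-\delta)q+(\delta/q_*)Q_U=(1-\delta+\delta/q_*)\,q'
$$

for some $q,q'\in\mathcal P_1$. We may therefore fix $\delta$ so small that, for some $E'>E$,

$$
D_r\big(|z|\,\big\|\,x\big)\ge E'\qquad\text{for all }z\in\mathcal A_0,\ x\in\mathcal Q_\delta,\ r>1. \tag{8}
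$$

For $\tau\in\mathcal P(\mathcal U)$, put

$$
\varphi(\tau):=\Big(E-\inf_{x\in\mathcal Q_\delta}D(\tau\|x)\Big)^+ .
$$

By mixing $x$ with $Q_U$, the infimum can be restricted to strictly positive $x$. Then

$$
\Phi(\tau):=H(\tau)-\varphi(\tau)=\min\Big\{H(\tau),\ \inf_{x}\sum_u\tau(u)\log\frac1{x(u)}-E\Big\}. \tag{9}
$$

The inner infimum is finite, concave and upper semicontinuous on the simplex, and hence continuous [20, Thm. 10.2]. So $\Phi$ is concave and continuous.

We have $0\le\varphi\le E$, with $\varphi=E$ on $\mathcal Q_\delta$. Letting $r\downarrow1$ in (8) and using continuity shows that $\varphi=0$ on a neighborhood of $\mathcal P_0$.

**Weight function.** For $z\in\mathbb C^{\mathcal U}$, define

$$
w(z):=\max_{\tau\in\mathcal P(\mathcal U)}\Big[\Phi(\tau)+\sum_u\tau(u)\log|z(u)|\Big].
$$

The expression in brackets is jointly upper semicontinuous, so $w$ is upper semicontinuous. Also, $e^w$ is a supremum of continuous functions, so $e^w$ is continuous. As an upper semicontinuous supremum of plurisubharmonic functions, $w$ is plurisubharmonic. Moreover, $w(cz)=w(z)+\log|c|$, and

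$$
-E\le-\varphi(|z|)\le w(z)\le0\qquad\text{if }\|z\|_1=1. \tag{10}
$$

We claim that

$$
w\ge\log|\ell|\ \text{ on }\mathsf A_0^{\mathbb C},\qquad w\ge\log|\ell|-E\ \text{ on }\mathsf A_1^{\mathbb C}. \tag{11}
$$

The second bound follows from (10). For the first, normalize $\ell(z)=1$. Then $\operatorname{Re}z\in\mathcal A_0$ and $w(z)\ge w(\operatorname{Re}z)$, so we may assume $z\in\mathcal A_0$. By (9),

$$
w(z)=\max_\tau\ \inf_{0<s<1}\ \inf_x\Big[(1-s)H(\tau)+\sum_u\tau(u)\log\frac{|z(u)|}{x(u)^s}-sE\Big],
$$

where $\tau$ is supported on the support of $z$, and $x$ ranges over the positive elements of $\mathcal Q_\delta$.

We apply Sion's minimax theorem [21] twice, using the compactness of the range of $\tau$. After the infimum over $x$, the objective is concave in $\tau$ and affine in $s$. For fixed $s$, the bracket is concave in $\tau$ and convex in $x$. Evaluating the resulting inner maximum over $\tau$ gives

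$$
w(z)=\inf_{0<s<1}\ \inf_x\ s\Big[D_{1/(1-s)}\big(|z|\,\big\|\,x\big)-E\Big].
$$

This is nonnegative by (8), which proves (11).

**An approximately private encoder.** Let $k:=\lfloor(1-\theta)n\rfloor$, and write $\tau_{u^k}$ for the type of $u^k$. Define

$$
B_k(z):=\sum_{u^k}e^{-k\varphi(\tau_{u^k})}\prod_{i=1}^kz(u_i),\qquad F_n^\circ:=\ell^{\,n-k}B_k .
$$

The function $f^\circ$ corresponding to $F_n^\circ$ is the average of $e^{-k\varphi}$ over all subsamples of size $k$. In particular, $0<f^\circ\le1$. Multiplication by a power of $\ell$, as in Pólya's positivity theorem [22], damps the polynomial at points whose coordinates have different phases.

Set

$$
\omega(z):=(1-\theta)w(z)+\theta\log\|z\|_1,\qquad
\Psi(\sigma):=\max_{(1-\theta)\tau+\theta\tau'=\sigma}\big[(1-\theta)\Phi(\tau)+\theta H(\tau')\big],
$$

where $\tau,\tau'\in\mathcal P(\mathcal U)$. The function $\omega$ satisfies the hypotheses of Lemma 4. For positive vectors $x$, we have $\omega(x)=\max_\sigma[\Psi(\sigma)+\sum_u\sigma(u)\log x(u)]$. Since $\Psi$ is concave and upper semicontinuous, Fenchel duality gives

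$$
\Psi(\sigma)=\inf_{x>0}\Big[\omega(x)-\sum_u\sigma(u)\log x(u)\Big]. \tag{12}
$$

Let $c_\sigma$ be the coefficient of $z^{n\sigma}$ in $F_n^\circ$. Uniformly over types $\sigma$,

$$
c_\sigma\ge e^{n\Psi(\sigma)-o(n)}. \tag{13}
$$

To see this, take $(\tau,\tau')$ attaining $\Psi(\sigma)$. Round each entry of $(1-\theta)n\tau$ up or down to obtain an integer vector $a$ with sum $k$. Then $0\le a\le n\sigma$. The coefficient $c_\sigma$ is at least the coefficient of $z^a$ in $B_k$ times that of $z^{n\sigma-a}$ in $\ell^{\,n-k}$. The corresponding types are within $O(1/n)$ of $\tau$ and $\tau'$. Thus (13) follows from the standard bounds on type classes and the uniform continuity of $\Phi$ and $H$.

**Analysis of the residuals.** Put $b_0:=1$ and $b_1:=e^{-kE}$, and define

$$
R_{j,n}:=\ell^{\,n-k-1}\big(b_j\ell^k-B_k\big),\qquad j=0,1.
$$

These polynomials are homogeneous of degree $n-1$. We show that, for some $\eta>0$,

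$$
|R_{j,n}|\le Ce^{(n-1)(\omega-\eta)}\quad\text{on }\mathsf A_j^{\mathbb C}. \tag{14}
$$

By homogeneity, take $z\in\mathsf A_j^{\mathbb C}$ with $\|z\|_1=1$, and let $x=|z|$. The definition of $w$ and (11) give

$$
|b_j\ell(z)^k-B_k(z)|\le2(k+1)^de^{kw(z)}. \tag{15}
$$

In each of three cases, we gain an exponentially small factor. Below, $\gamma>0$ is a sufficiently small constant, independent of $z$.

*Case 1: $j=0$ and $x$ is near $\mathcal P_0$.* Choose a neighborhood of $\mathcal P_0$ at positive distance from $\{\varphi>0\}$. Only types in $\{\varphi>0\}$ contribute to $\ell^k-B_k$. For $x$ in the neighborhood, Pinsker's inequality bounds their total contribution by $(k+1)^de^{-k\gamma}$. Also, $w(z)=0$ by (10). Hence (15) improves by a factor $e^{-k\gamma}$.

*Case 2: $j=1$ and $x\in\mathcal Q_{\delta/2}$.* Only types $\tau\notin\mathcal Q_\delta$ contribute to $b_1\ell^k-B_k$. Each contributes at most $e^{-k(\varphi(\tau)+D(\tau\|x))}$.

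Every distribution that dominates $(1-\delta/2)x$ belongs to $\mathcal Q_\delta$. Applying this to $(1-\delta/2)x+(\delta/2)\tau$ and using convexity of divergence gives

$$
\varphi(\tau)+D(\tau\|x)\ge E+\frac\delta2D(\tau\|x).
$$

The same observation shows that $\mathcal Q_\delta$ is a neighborhood of the compact set $\mathcal Q_{\delta/2}$. So $D(\tau\|x)$ is bounded away from zero for $\tau\notin\mathcal Q_\delta$. Since $w(z)\ge-E$, bound (15) again improves by a factor $e^{-k\gamma}$.

*Case 3: $x$ lies outside the chosen neighborhood of $\mathcal P_j$.* The equality $|\ell(z)|=1$ would imply $z=e^{it}x$ for some real $t$, and hence $x\in\mathcal P_j$. By compactness, $|\ell(z)|\le e^{-\gamma}$ in this case. The factor $\ell^{\,n-k-1}$ then supplies the gain.

In all cases,

$$
|R_{j,n}(z)|\le2(k+1)^d\,e^{kw(z)-\gamma\min\{k,\,n-k-1\}} .
$$

Since $\omega(z)=(1-\theta)w(z)$ and $|w(z)|\le E$, this proves (14) with $\eta=\frac\gamma2\min\{\theta,1-\theta\}$.

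**Exact correction.** By Lemma 4, there are homogeneous polynomials $G_{j,n}$ of degree $n-1$ that agree with $R_{j,n}$ on $\mathsf A_j^{\mathbb C}$ and satisfy $|G_{j,n}|\le C'e^{(n-1)(\omega-\eta/2)}$ everywhere.

Because $\mathcal A_0\cap\mathcal A_1=\emptyset$, the form $\ell$ vanishes on $\mathsf A_0\cap\mathsf A_1$. There is therefore a real linear form $\lambda$ that equals $\ell$ on $\mathsf A_0$ and vanishes on $\mathsf A_1$. Define

$$
G_n:=\lambda\,G_{0,n}+(\ell-\lambda)\,G_{1,n}.
$$

Then

$$
F_n^\circ+G_n=b_j\,\ell^{\,n}\quad\text{on }\mathsf A_j,\qquad j=0,1, \tag{16}
$$

and $|G_n|\le C''e^{n(\omega-\eta/2)}$ on $\mathbb C^{\mathcal U}$.

Apply Cauchy's estimate on the torus $|z|=x$, and optimize over $x>0$ using (12). The coefficient of $z^{n\sigma}$ in $G_n$ has modulus at most $C''e^{n(\Psi(\sigma)-\eta/2)}$. By (13), for large $n$ this is at most $\varepsilon_nc_\sigma$ for every $\sigma$, where $\varepsilon_n:=e^{-n\eta/4}$.

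Replacing the coefficients of $G_n$ by their real parts preserves this bound and (16). The corresponding real permutation-invariant function $g$ thus satisfies

$$
|g(u^n)|\le\varepsilon_nf^\circ(u^n)\qquad\text{for every }u^n. \tag{17}
$$

**Encoding.** The observer sends $M=1$ with probability

$$
f(u^n):=(1-\varepsilon_n)\big(f^\circ(u^n)+g(u^n)\big),
$$

and sends $M=0$ otherwise. By (17), $0\le f\le f^\circ\le1$.

**Analysis of privacy.** A symmetric multilinear form is determined by its values on the diagonal. Hence (16) implies

$$
\langle z_1\otimes\cdots\otimes z_n,f\rangle=(1-\varepsilon_n)\,b_j\qquad\text{for all }z_1,\ldots,z_n\in\mathcal A_j .
$$

Substituting the posteriors of $U$ gives

$$
P(M=1|s^n,v^n)=1-\varepsilon_n,\qquad Q(M=1|s^n,v^n)=(1-\varepsilon_n)e^{-kE}.
$$

So $M$ is independent of $(S^n,V^n)$ under both hypotheses.

**Decoding and error probabilities.** By Stein's lemma, there are sets $\mathcal G_n\subset\mathcal V^n$ with $P_V^n(\mathcal G_n)\to1$ and $Q_V^n(\mathcal G_n)\le e^{-nD(P_V\|Q_V)+o(n)}$. The detector declares $\hat H=0$ if and only if $M=1$ and $V^n\in\mathcal G_n$. Then $\alpha_n\to0$, and independence gives

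$$
\beta_n\le e^{-kE-nD(P_V\|Q_V)+o(n)} .
$$

Letting $E\uparrow\Gamma$ and $\theta\downarrow0$ completes the proof. ∎

## References

[1] S. Sreekumar, A. Cohen, and D. Gündüz, "Privacy-aware distributed hypothesis testing," *Entropy*, vol. 22, no. 6, art. 665, 2020. Section numbers refer to arXiv:1807.02764.

[2] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, 1986.

[3] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, no. 6, 1987.

[4] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, 1992.

[5] M. S. Rahman and A. B. Wagner, "On the optimality of binning for distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[6] S. Faour, M. Hamad, M. Sarkiss, and M. Wigger, "Testing against independence with an eavesdropper," arXiv:2211.03475.

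[7] J. Liao, L. Sankar, V. Y. F. Tan, and F. P. Calmon, "Hypothesis testing under mutual information privacy constraints in the high privacy regime," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 4, 2018.

[8] A. Gilani, S. Belhadj Amor, S. Salehkalaibar, and V. Y. F. Tan, "Distributed hypothesis testing with privacy constraints," *Entropy*, vol. 21, art. 478, 2019.

[9] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," in *IEEE Int. Symp. Inf. Theory*, 2015.

[10] B. Rassouli and D. Gündüz, "On perfect privacy," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, 2021.

[11] B. Rassouli, F. E. Rosas, and D. Gündüz, "Data disclosure under perfect sample privacy," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2020.

[12] G. R. Kurri, V. Narayanan, V. M. Prabhakaran, and K. R. Sahasranand, "Secure distributed hypothesis testing," arXiv:2605.29760.

[13] F. Fu and S. Shen, "Hypothesis testing for arbitrarily varying source," *Acta Math. Sinica*, vol. 12, 1996.

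[14] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, vol. 66, no. 8, 2020.

[15] Yu. V. Linnik, *Statistical Problems with Nuisance Parameters*. American Mathematical Society, 1968.

[16] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[17] S. Zhang, "Positive line bundles on arithmetic varieties," *J. Amer. Math. Soc.*, vol. 8, 1995.

[18] J.-B. Bost, "Germs of analytic varieties in algebraic varieties: canonical metrics and arithmetic algebraization theorems," in *Geometric Aspects of Dwork Theory*. de Gruyter, 2004.

[19] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, no. 6, 1973.

[20] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

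[21] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[22] G. Pólya, "Über positive Darstellung von Polynomen," *Vierteljschr. Naturforsch. Ges. Zürich*, vol. 73, 1928.
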